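# Covariance Operator Estimation without Locations: Smoothness, Lengthscale, and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding estimates the covariance operator of a sparse isotropic Gaussian field on $[0,1]^d$ with lengthscale $\lambda$ from order $\log(\lambda^{-d})$ sample paths, without using the locations at which values were observed. We ask how far this sample size can be lowered by estimators that also ignore locations. For exactly observed paths, and for the squared exponential kernel or a Matérn-type kernel of smoothness $\nu>1$, we prove that $d+1$ paths are necessary and sufficient for the relative operator norm error to vanish as $\lambda\to0$. For $\nu\le1$, the critical number lies between $d/\nu$ and $(d+1)/\nu+1$. These upper bounds are nonconstructive and rest on a rigidity theorem: the distribution of the observed values determines the distances between their locations. Thresholding itself needs order $\log(\lambda^{-d})$ paths, whatever the threshold. For values rounded to precision $\delta$, order $\log(\lambda^{-d})/\log(2/\delta)$ paths are necessary. An explicit estimator matches this up to constants when $d=1$, the kernel is known, and $\delta$ is small.

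## 1 Introduction

This paper concerns the number of samples needed to estimate the covariance operator of a Gaussian field with a small correlation lengthscale $\lambda$. For isotropic fields on $D=[0,1]^d$ with $L^q$-sparse kernels, Al-Ghattas, Chen, Sanz-Alonso and Waniorek [1, Theorem 2.8] proved that thresholding the sample covariance of $N\gtrsim\log(\lambda^{-d})$ paths gives relative error at most of order

$$\Big(\frac{\log(\lambda^{-d})}{N}\Big)^{(1-q)/2}.\tag{1.1}$$

They argued that $\lambda^{-d}$ acts as the dimension of a covariance matrix and that lengthscale, not smoothness, governs the difficulty of the problem. They also conjectured that (1.1) is minimax optimal. Their later work [2] gives a matching lower bound over a class of all $L^q$-sparse operators, by embedding the matrix problem of [8] through piecewise constant kernels.

That lower bound does not apply to the kernels for which (1.1) was derived. For those kernels it is easy to beat (1.1) by averaging over pairs of points at equal distance, as in Toeplitz estimation [7]. Averaging, however, gives up the main strength of thresholding, whose guarantee survives any unknown measure-preserving rearrangement of the domain. We therefore study *location-free* estimators, which see the observed values but not the points that carry them.

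Our first contribution is a pair of lower bounds. For every kernel in the class of [1], thresholding is asymptotically no better than the zero estimator when $N=o(\log\lambda^{-d})$, even with an oracle threshold. The closest earlier bound [3, Theorem 2.6] concerns a specially built nonstationary kernel. We also show that every location-free estimator fails below a critical sample size that depends only on $d$ and the smoothness.

Our second and main contribution is that a bounded number of samples suffices. For squared exponential fields and differentiable Matérn fields, the two models simulated in [1], the relative error drops from asymptotically one at $N=d$ to exactly zero at $N=d+1$. Thus, for exact data and location-free estimators, smoothness determines the sample complexity and the lengthscale does not enter.

Several lines of work are related. Deformations of an isotropic field can be estimated from one path by quadratic variations [5, 11], provided that the locations are observed and the deformation is smooth. Scrambled coordinates of a process are reordered in [9], and the geometry of a manifold is recovered from a Gaussian embedding in [13], both with $N\to\infty$. Almost everywhere injectivity of a generic map into $\mathbb R^{d+1}$ is a known principle [6], but injectivity gives no distances. A different reconstruction problem for Brownian occupation measures appears in [14]. To our knowledge, exact recovery of distances from finitely many paths, under a merely measurable rearrangement, is new.

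Our third contribution connects these results with the matrix heuristic. When values are rounded to a fixed precision, the logarithm returns for every location-free estimator. In one dimension we determine the trade-off between precision and sample size.

Section 2 states the three main theorems, and Sections 3–5 prove them in turn. Section 6 lists what remains open.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Euclidean norms and Lebesgue measure are denoted by $|\cdot|$, and operator and $L^2(D)$ norms by $\|\cdot\|$.

## 2 Main Results

Subsection 2.1 defines the estimators and gives the lower bounds. Subsection 2.2 gives the recovery theorem, and Subsection 2.3 treats rounded data.

### 2.1 Lower Bounds for Location-Free Estimators

**Assumption 2.1.** The fields $u_1,\dots,u_N$ are i.i.d., centered, continuous and Gaussian on $\mathbb R^d$, and are observed on $D$. Their covariance is $k(x,x')=k_1(|x-x'|/\lambda)$ with $\lambda\in(0,1]$. The function $k_1$ is positive and decreasing, $k_1(0)=1$, and $\int_{\mathbb R^d}k_1(|x|)^q\,dx<\infty$ for some $q\in(0,1)$.

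This is the small lengthscale setting of [1], without differentiability of $k_1$.

**Assumption 2.2 (smoothness $\nu$).** One of the following holds.

(i) $\nu\in(0,\infty)$, and $k_1$ has a spectral density $f(\omega)\asymp(1+|\omega|)^{-2\nu-d}$ such that $f(\omega)=a|\omega|^{-2\nu-d}(1+O(|\omega|^{-\gamma}))$ as $|\omega|\to\infty$, for some $a,\gamma>0$.

(ii) $\nu=\infty$ and $k_1(r)=e^{-r^2/2}$.

We call the kernels in (i) *Matérn-type*. They include every Matérn kernel.

Let $\mathcal C$ be the covariance operator on $L^2(D)$, and let $\operatorname{err}(\widehat{\mathcal C})=\|\widehat{\mathcal C}-\mathcal C\|/\|\mathcal C\|$. Put $U=(u_1,\dots,u_N)$. Its *occupation measure* is the probability measure on $\mathbb R^N$ given by

$$\mu(B)=\mu_U(B)=|\{x\in D:U(x)\in B\}|.$$

An estimator is **location-free** if it has a square-integrable kernel of the form

$$F\big(\mu,U(x),U(x')\big)$$

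for a Borel function $F$. If $\varphi:D\to D$ preserves Lebesgue measure, then $\mu_{U\circ\varphi}=\mu_U$. Hence a location-free estimator has the same error for the rearranged data $U\circ\varphi$, whose covariance is $k(\varphi(x),\varphi(x'))$, as for $U$.

The thresholded estimator $\widehat{\mathcal C}_\rho$ has kernel $\widehat k\,\mathbf 1\{|\widehat k|\ge\rho\}$, where $\widehat k(x,x')=U(x)\cdot U(x')/N$. It is location-free. This remains true with the data-driven threshold of [1], since $\sup_Du_n$ can be read from the support of $\mu$.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds. Fix $k_1$ and $\varepsilon>0$, and let $\lambda\to0$.*

*(A) If $N=o(\log\lambda^{-d})$, then $\mathbb P[\inf_{\rho\ge0}\operatorname{err}(\widehat{\mathcal C}_\rho)\ge1-\varepsilon]\to1$.*

*(B) Suppose also that Assumption 2.2 holds, with $N\le d$ if $\nu>1$ and $N<d/\nu$ if $\nu\le1$. Then any location-free estimators, even ones that depend on $k_1$ and $\lambda$, satisfy $\mathbb P[\operatorname{err}(\widehat{\mathcal C})\ge1-\varepsilon]\to1$.*

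The zero estimator has error one, so the constant cannot be improved.

### 2.2 Recovery from a Bounded Number of Samples

**Theorem 2.4.** *Let $\nu\in(0,\infty]$ and*

$$N\ge d+1\ \text{ if }\nu>1,\qquad N>(d+1)/\nu\ \text{ if }\nu\le1.\tag{2.1}$$

*There are Borel functions $G$ and $\Lambda$, depending only on $(d,\nu,N)$, with the following property. For every $k_1$ and $\lambda$ satisfying Assumptions 2.1 and 2.2, almost surely*

$$G\big(\mu,U(x),U(x')\big)=|x-x'|\ \text{ for a.e. }(x,x')\in D^2,\qquad\Lambda(\mu)=a^{-1/(2\nu)}\lambda,\tag{2.2}$$

*where $a^{-1/(2\nu)}$ is read as $1$ if $\nu=\infty$. Consequently:*

*(A) If $k_1$ is known, a single location-free estimator satisfies $\widehat{\mathcal C}=\mathcal C$ almost surely for every $\lambda$.*

*(B) A location-free estimator depending only on $(d,\nu,N,q)$ satisfies, whenever $N\le\lambda^{-d}$,*

$$\mathbb E\operatorname{err}(\widehat{\mathcal C})\le C(d,q,k_1)\Big(\frac{\lambda^d}{N}\Big)^{(1-q)/2}.$$

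Part (B) replaces $\log(\lambda^{-d})$ in (1.1) by $\lambda^d$. We do not claim that its exponent is optimal.

**Corollary 2.5.** *Under Assumptions 2.1 and 2.2, let $N^*$ be the least fixed $N$ for which some location-free estimators have error tending to zero in probability as $\lambda\to0$. Then*

$$N^*=d+1\ \text{ if }\nu>1,\qquad d/\nu\le N^*\le\lfloor(d+1)/\nu\rfloor+1\ \text{ if }\nu\le1.$$

**Remark 2.6.** Fix a squared exponential or Matérn $k_1$. Consider all kernels $k_1(|\varphi(x)-\varphi(x')|/\lambda)$, with $\lambda$ and the measure-preserving map $\varphi$ unknown. Their sparsity patterns are unordered, and (1.1) holds for them. By part (A), their minimax risk is zero under (2.1). The optimality of (1.1) proved in [2] therefore does not extend to this class.

### 2.3 Finite Precision

For $\delta\in(0,1]$, let $U^\delta$ be $U$ with each coordinate rounded to the nearest multiple of $\delta$. Location-free estimators based on $U^\delta$ are defined as above, using the occupation measure of $U^\delta$.

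**Theorem 2.7.** *Suppose that Assumption 2.1 holds, and fix $k_1$.*

*(A) If $\lambda\to0$ and $N\log(2/\delta)=o(\log\lambda^{-d})$, then any location-free estimators based on $U^\delta$, even ones that depend on $k_1$ and $\lambda$, satisfy $\mathbb P[\operatorname{err}(\widehat{\mathcal C})\ge1-\varepsilon]\to1$ for every $\varepsilon>0$.*

*(B) Let $d=1$ and let Assumption 2.2 hold. There are $C_0,\delta_0>0$, depending only on $k_1$, such that if $\delta\le\delta_0$ and*

$$N\ge C_0\Big(1+\frac{\log(1/\lambda)}{\log(1/\delta)}\Big),$$

*then an explicit location-free estimator based on $U^\delta$, $k_1$ and $\lambda$ has $\mathbb E\operatorname{err}(\widehat{\mathcal C})\le C_0\,\delta^{(\nu\wedge1)/16}$.*

So in one dimension, a precision polynomial in $\lambda$ already permits a bounded sample size.

## 3 Lower Bounds for Location-Free Estimators

For a cube $Q\subset D$, let $g_Q=|Q|^{-1/2}\mathbf 1_Q$.

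**Lemma 3.1.** *Under Assumption 2.1, $\|\mathcal C\|\asymp\lambda^d$. There are numbers $\varepsilon_L$, independent of $\lambda$ and tending to zero as $L\to\infty$, such that $\langle g_Q,\mathcal Cg_Q\rangle\ge(1-\varepsilon_L)\|\mathcal C\|$ whenever $Q$ has side $L\lambda$. If moreover $\Pi$ is an orthogonal projection and $\widehat{\mathcal C}=\widehat{\mathcal C}\Pi$, then*

$$\operatorname{err}(\widehat{\mathcal C})\ge1-\varepsilon_L-\|\Pi g_Q\|.\tag{3.1}$$

*Proof.* Young's inequality gives $\|\mathcal C\|\le\lambda^d\int k_1(|w|)\,dw$, while

$$\langle g_Q,\mathcal Cg_Q\rangle=\lambda^d\int k_1(|w|)\prod_{j=1}^d(1-|w_j|/L)_+\,dw.$$

Taking $L=1$ and $L\to\infty$ proves the first two claims. For the last, $\|\widehat{\mathcal C}-\mathcal C\|\ge\|\mathcal C(I-\Pi)g_Q\|\ge\|\mathcal Cg_Q\|-\|\mathcal C\|\|\Pi g_Q\|$. ∎

*Proof of Theorem 2.3.* (A) Put $\rho_0=(\log(\lambda^{-d})/N)^{1/2}$, so that $\rho_0\to\infty$.

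Choose order $\lambda^{-d}$ cubes of side $\lambda$ at mutual distance at least $L_0\lambda$, where $k_1(L_0)\le k_1(\sqrt d)/2$. The averages of $u_1$ over these cubes have variances in $[k_1(\sqrt d),1]$ and covariances at most $k_1(\sqrt d)/2$. By Sudakov's inequality and Gaussian concentration, with probability tending to one some cube $Q$ has squared average at least $c\log\lambda^{-d}$. Thresholding changes each entry by at most $\rho$, so for all $\rho\le\rho_0$,

$$\langle g_Q,\widehat{\mathcal C}_\rho g_Q\rangle\ge\lambda^d(c\rho_0^2-\rho_0).$$

The error thus diverges uniformly over these thresholds.

Now let $Q=[0,L\lambda]^d$. For all $\rho>\rho_0$,

$$|\langle g_Q,\widehat{\mathcal C}_\rho g_Q\rangle|\le\frac1{\rho_0|Q|}\iint_{Q^2}\widehat k^{\,2}.$$

Since $\mathbb E\widehat k^{\,2}\le3$, the right side has mean $o(\lambda^d)$. The error is therefore at least $1-\varepsilon_L-o_{\mathbb P}(1)$, uniformly over these thresholds. Take $L$ large.

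(B) Write $U(x)=W(x/\lambda)$, where $W$ has unit lengthscale. The occupation measure of $W$ on any cube is almost surely absolutely continuous. If $\nu>1$ and $N\le d$, this holds because $W$ is $C^1$ and its derivative has rank $N$ almost everywhere. If $\nu\le1$ and $N<d/\nu$, we use the Fourier criterion [10]: the expected squared $L^2$ norm of the Fourier transform of this measure is at most $C\iint|x-y|^{-\nu N}\,dx\,dy<\infty$.

For $j\in\mathbb Z_{\ge0}^d$, let $p_j$ be the density of the normalized occupation measure of $W$ on $L(j+[0,1]^d)$. The field $W$ is mixing because $k_1(r)\to0$. So for almost every $z$, the array $(p_j(z))_j$ is stationary and ergodic, with mean equal to the standard Gaussian density at $z$. Hence, almost surely, $\sum_jp_j(z)=\infty$ for almost every $z$.

Let $\Pi$ be the projection onto the functions of $U$ in $L^2(D)$. Every location-free estimator satisfies $\widehat{\mathcal C}=\widehat{\mathcal C}\Pi$. Let $Q=[0,L\lambda]^d$, and let $J_\lambda$ index the cubes $L\lambda(j+[0,1]^d)$ contained in $D$. Since $\mu\ge|Q|\sum_{j\in J_\lambda}p_j\,dz$,

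$$\|\Pi g_Q\|^2\le\int\frac{p_0(z)}{\sum_{j\in J_\lambda}p_j(z)}\,p_0(z)\,dz.$$

This tends to zero almost surely by dominated convergence. Apply (3.1) with $L$ large. ∎

## 4 Recovery from a Bounded Number of Samples

The central step is to show that two fields with the same occupation measure differ by a symmetry of the cube. Subsection 4.1 builds a measurable map that matches the two fields. Subsections 4.2 and 4.3 prove that it is an isometry, and Subsection 4.4 deduces Theorem 2.4.

### 4.1 The Matching Map

We use increasing parameter sets $\Theta_K$, $K\in\mathbb N$. For $\nu<\infty$, $\Theta_K$ consists of the pairs $\theta=(f,b)$ in which $f$ is a radial probability density, $b\in[1/K,K]$, and, almost everywhere,

$$K^{-1}\le f(\omega)(1+|\omega|)^{2\nu+d}\le K,\qquad\big|f(\omega)|\omega|^{2\nu+d}-b\big|\le K|\omega|^{-1/K}\ \text{ for }|\omega|\ge1.$$

The spectral density of $k_1(\cdot/\lambda)$ belongs to some $\Theta_K$, with $b=a\lambda^{-2\nu}$. For $\nu=\infty$, let $\Theta_K=[1/K,K]$ and $\theta=b=\lambda$. Let $P_\theta$ be the law of $N$ independent fields on $\mathbb R^d$ with parameter $\theta$.

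**Proposition 4.1 (rigidity).** *Assume (2.1). Let $(\theta,V)$ and $(\tilde\theta,\tilde V)$ be defined on one probability space, with $\theta,\tilde\theta$ random elements of $\Theta_K$. Suppose that $V$ has law $P_\theta$ given $\theta$, and that $\tilde V$ has law $P_{\tilde\theta}$ given $\tilde\theta$. If $\mu_V=\mu_{\tilde V}$ almost surely, then almost surely $b=\tilde b$ and $\tilde V=V\circ\psi$ on $D$ for an isometry $\psi$ of $D$.*

We work under these hypotheses through Subsection 4.3, and constants may depend on $(d,\nu,N,K)$. Write $V=(v_1,\dots,v_N)$ and $H=\nu\wedge1$. Put $s(r)=r^H$ if $\nu\ne1$, and $s(r)=r\sqrt{\log(e+1/r)}$ if $\nu=1$. On bounded sets, the spectral bounds give

$$\mathbb E_\theta(v_1(x)-v_1(y))^2\asymp s(|x-y|)^2,\qquad s(r)/s(h)\gtrsim_{H'}(r/h)^{H'}\quad(h\le r,\ H'<H).\tag{4.1}$$

**Lemma 4.2.** *Fix $r_0,\eta>0$. For $y\in\mathbb R^d$, $r\le r_0$ and $\varepsilon\le1$,*

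$$\mathbb P\big[\exists z:\ r\le|z-y|\le2r,\ |V(z)-V(y)|\le\varepsilon s(r)\big]\lesssim_{r_0,\eta}\varepsilon^{N-d/H-\eta}.$$

*Proof.* Let $Z(w)=(V(y+rw)-V(y))/s(r)$ for $|w|\le2$. By (4.1) and Kolmogorov's criterion, its $H'$-Hölder seminorm has uniformly bounded moments of every order, for each $H'<H$. So for $\eta'>0$, the seminorm is at most $\varepsilon^{-\eta'}$ outside an event of probability $O(\varepsilon^N)$. In that case the stated event forces $|Z|\le2\varepsilon$ at some point of an $\varepsilon^{(1+\eta')/H'}$-net of $\{1\le|w|\le2\}$. Each point contributes probability $O(\varepsilon^N)$, for a total of $O(\varepsilon^{N-d(1+\eta')/H'})$. Take $H'$ close to $H$ and $\eta'$ small. ∎

Call $y\in D$ *simple* for $V$ if $V(z)\ne V(y)$ for all $z\in\mathbb R^d\setminus\{y\}$. Since $N>d/H$, Lemma 4.2 and Fubini's theorem show that almost surely almost every point is simple. The nonsimple points form a $\sigma$-compact set, so the image of the simple points is a Borel set of full $\mu_V$-measure. As $\mu_V=\mu_{\tilde V}$, the map

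$$\psi=V^{-1}\circ\tilde V:D\to D$$

is defined almost everywhere and preserves Lebesgue measure. It is jointly measurable in $(V,\tilde V,x)$, since its graph is Borel. It is injective on the simple points of $\tilde V$.

Let $X$ be uniform on $D$ and independent of everything else, and put $Y=\psi(X)$. Because $\psi$ preserves measure, **$Y$ is also uniform and independent of $(\theta,V)$**. This lets us use Gaussian estimates at $Y$, although $\psi$ depends on $V$ in an unknown way.

For a unit vector $e$ and $0<h\le1/2$, set $Y_h=\psi(X+he)$ if $X+he\in D$, and $Y_h=Y$ otherwise. Put

$$a_h=(Y_h-Y)/h.$$

For finite $\nu$ let $m=\lceil\nu\rceil-1$, so that the fields are $C^m$. For $\nu=\infty$ they are analytic.

**Lemma 4.3.** *Let $\nu>1$. Almost surely, $D$ is covered up to a null set by countably many measurable sets $E_i$ with the following properties. On $E_i$, $\psi$ agrees with a $C^m$ map $\chi_i$ defined on an open set, and $\chi_i$ is analytic if $\nu=\infty$. Almost everywhere on $E_i$, $|\det D\chi_i|=1$, and the derivatives of $\tilde V$ and $V\circ\chi_i$ agree up to order $m$ (to all orders if $\nu=\infty$).*

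*Proof.* The map $V_0=(v_1,\dots,v_d)$ has invertible derivative on an open set of full measure. Cover that set by countably many balls $B_i$ on which $V_0$ is a diffeomorphism. Put $E_i=\psi^{-1}(B_i)$ and $\chi_i=(V_0|_{B_i})^{-1}\circ\tilde V_0$.

The determinant claim follows from the area formula, because $\psi$ preserves measure and is injective off a null set. Finally, $\tilde V-V\circ\chi_i$ vanishes on $E_i$, and the derivative of a $C^1$ function vanishes almost everywhere on its zero set. Iterating gives the last claim. ∎

For $\nu>1$, let $A(x)=DV_0(\psi(x))^{-1}D\tilde V_0(x)$, which equals $D\chi_i(x)$ on $E_i$. Let $i$ be the first index with $X\in E_i$. By continuity of translations in $L^1$, $\mathbb P[X+he\in E_i]\to1$ as $h\to0$. Hence

$$a_h\to A(X)e\quad\text{and}\quad A(X+he)\to A(X)\quad\text{in probability}.\tag{4.2}$$

### 4.2 Finite Smoothness

Put $\tau(h)=h^{\nu-m}$ if $\nu\notin\mathbb N$, and $\tau(h)=h\sqrt{\log(1/h)}$ if $\nu\in\mathbb N$. In both cases $h/\tau(h)\to0$. The next lemma says that fine increments are asymptotically independent of any fixed random variable. This is mixing convergence in the sense of Rényi [4].

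**Lemma 4.4.** *Let $n$ be a random unit vector in $\mathbb R^N$, and let $w_h,\bar w_h$ be random vectors in $\mathbb R^d$ that converge in probability to the same limit $w$. These may depend on $V$ arbitrarily. Define*

$$\xi_h=\tau(h)^{-1}\,n\cdot\big(D^mV(Y+hw_h)-D^mV(Y)\big)[\bar w_h,\dots,\bar w_h].$$

*There is $c=c(d,\nu)>0$ such that, for every bounded random variable $W$,*

$$\mathbb E\big[We^{i\xi_h}\big]\to\mathbb E\big[W\exp(-cb|w|^{2\nu}/2)\big]\qquad(h\to0).$$

*The same holds with $(\tilde V,X,\tilde b)$ in place of $(V,Y,b)$.*

*Proof.* First let $n$ and $w_h=\bar w_h=w$ be deterministic. Given $(\theta,Y)$, the variable $\xi_h$ is centered Gaussian with variance

$$\tau(h)^{-2}\int(\omega\cdot w)^{2m}\,|e^{ih\omega\cdot w}-1|^2f(\omega)\,d\omega\ \longrightarrow\ cb|w|^{2\nu}.$$

For $\nu\notin\mathbb N$, the limit follows by rescaling $\omega$ and dominated convergence. For $\nu\in\mathbb N$, it follows because the integral equals $h^2\int_{|\omega|\le1/h}(\omega\cdot w)^{2\nu}f(\omega)\,d\omega+O(h^2)$.

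The conditional covariance of $\xi_h$ with any value $v_j(z)$ is at most

$$C\tau(h)^{-1}\int|\omega|^m(1\wedge h|\omega|)f(\omega)\,d\omega.$$

The integral is $O(h)$ if $\nu>1/2$, and $O(h^{2\nu}\log(1/h))$ otherwise. So the covariance tends to zero.

The claim follows when $W$ is a bounded function of $(\theta,Y)$ times $\exp(i\sum_lt_l\cdot V(z_l))$. Such variables span a dense subspace of $L^1(\sigma(\theta,Y,V))$. A general $W$ can be replaced by its conditional expectation given $(\theta,Y,V)$.

Splitting according to values extends the claim to finitely valued $(n,w)$. Finally, the processes $Z_h(w)=(D^mV(Y+hw)-D^mV(Y))/\tau(h)$ vanish at zero and satisfy $\mathbb E_\theta|Z_h(w)-Z_h(w')|^2\lesssim|w-w'|^{\nu-m}$ on bounded sets. By Kolmogorov's criterion they are tight for locally uniform convergence. Replacing $(n,w_h,\bar w_h)$ by a finitely valued approximation of $(n,w,w)$ therefore changes $\xi_h$ by an arbitrarily small amount in probability, uniformly for small $h$. ∎

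**Lemma 4.5.** *If $1<\nu<\infty$, then almost surely $b=\tilde b$ and $A(x)$ is orthogonal for almost every $x$. In particular, $|\nabla\tilde v_1|=|\nabla v_1|\circ\psi$ almost everywhere.*

*Proof.* Since $N>d$, we can choose a unit vector $n$ with $n\cdot DV(Y)=0$. Let $\chi=\chi_i$, with $i$ as in (4.2), and put $\bar w_h=A(X+he)e$. We claim that, with probability tending to one,

$$n\cdot\big(\partial_e^m\tilde V(X+he)-\partial_e^m\tilde V(X)\big)=n\cdot\big(D^mV(Y_h)-D^mV(Y)\big)[\bar w_h,\dots,\bar w_h]+O(h),\tag{4.3}$$

where the implied constant is random but independent of $h$.

By Lemma 4.3 we may replace $\tilde V$ by $V\circ\chi$ on the left. For $m=1$, (4.3) then holds without remainder, because $n\cdot DV(Y)=0$. For $m\ge2$, the chain rule gives

$$\partial_e^m(V\circ\chi)=D^mV(\chi)[\partial_e\chi,\dots,\partial_e\chi]+DV(\chi)\,\partial_e^m\chi+R.$$

Here $R$ involves only derivatives of order less than $m$, so it is $C^1$. The $n$-component of the middle term is zero at $X$ and $O(h)$ at $X+he$. Also $\partial_e\chi$ changes by $O(h)$ between these points. This proves (4.3).

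Divide by $\tau(h)$ and apply Lemma 4.4 to both sides, using (4.2). Since $W$ is arbitrary,

$$\tilde b=b\,|A(X)e|^{2\nu}\quad\text{almost surely}.$$

This holds for a countable dense set of directions, so $A(X)$ is $(\tilde b/b)^{1/(2\nu)}$ times an orthogonal matrix. As $|\det A|=1$, we get $b=\tilde b$. The last claim follows from $D\tilde V=(DV\circ\psi)A$. ∎

An orthogonal derivative almost everywhere does not prevent $\psi$ from cutting the cube into pieces and reassembling them. The next lemma rules this out.

**Lemma 4.6.** *If $\nu<\infty$, there is $p>1$ such that $\psi\in W^{1,p}((0,1)^d)$ almost surely.*

*Proof.* It suffices to find $c>0$ such that, uniformly in $h$ and $e$,

$$\mathbb P[t\le|a_h|\le2t]\lesssim t^{-1-c}\qquad(t\ge1).\tag{4.4}$$

Indeed, then $\sup_h\mathbb E|a_h|^p<\infty$ for $1<p<1+c$. By Fatou's lemma, in each coordinate direction the difference quotients of $\psi$ are almost surely bounded in $L^p$ along a subsequence. Weak compactness gives the weak derivatives.

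Put $r=th$. We may assume $r\le\sqrt d$, since otherwise the event is empty. Let $\eta>0$ be small.

*Case 1: $\nu\le1$.* Outside an event of probability $O(t^{-2})$,

$$|V(Y_h)-V(Y)|\le|\tilde V(X+he)-\tilde V(X)|\le t^\eta s(h)\lesssim t^{2\eta-\nu}s(r).$$

Since $Y$ is independent of $V$, Lemma 4.2 bounds the remaining probability by $Ct^{-(\nu-2\eta)(N-d/\nu-\eta)}$. As $N\nu-d>1$, this gives (4.4).

*Case 2: $\nu>1$.* Fix $0<\alpha<(\nu-1)\wedge1$ and put $J=|\nabla v_1|$. Outside an event of probability $O(t^{-2})$, both fields have $C^{1,\alpha}$ norm at most $t^\eta$ on the ball of radius $4\sqrt d$. By Lemma 4.5, the points $y=Y$ and $z=Y_h$ then satisfy

$$r\le|z-y|\le2r,\qquad|V(z)-V(y)|\le t^\eta h,\qquad|J(z)-J(y)|\le t^\eta h^\alpha.$$

For fixed $y$, let $P$ be the probability that $V$ obeys the norm bound and that such a $z$ exists. We estimate $P$ in two ways.

First, consider $\Phi(w,\rho)=(V(y+\rho w)-V(y))/\rho$ for $|w|=1$ and $r\le\rho\le2r$. It is $t^\eta$-Lipschitz in $w$. It is $Ct^\eta r^{\alpha-1}$-Lipschitz in $\rho$, because $\partial_\rho\Phi=(DV(y+\rho w)w-\Phi)/\rho$. A net with mesh $1/t$ in $w$ and $r^{1-\alpha}/t$ in $\rho$ has $O(t^{d-1}(1+tr^\alpha))$ points, and at one of them $|\Phi|\lesssim t^{\eta-1}$. Given $\theta$, the coordinates of $\Phi$ are independent Gaussians with variance of order one. Using $d+1$ of them,

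$$P\lesssim t^{(d+1)\eta}\,(t^{-2}+t^{-1}r^\alpha).\tag{4.5}$$

Second, take an $h$-net of the annulus, with $O(t^d)$ points. At one net point $z'$,

$$|V(z')-V(y)|\le2t^\eta h\quad\text{and}\quad|J(z')-J(y)|\le2t^\eta h^\alpha.$$

The first event has probability $O(t^{(\eta-1)(d+1)})$. Since $J(y)\le t^\eta$, the second confines $\nabla v_1(z')$ to a shell of volume $O(t^{d\eta}h^\alpha)$.

Given $\theta$, $V(z')$, $V(y)$ and $\nabla v_1(y)$, the covariance of $\nabla v_1(z')$ is at least $cr^{2\nu-2}I$. To see this, take a unit vector $w$ and set $g(x)=w\cdot(x-z')\,\beta((x-z')/r)$, where $\beta$ is smooth, supported in the ball of radius $1/2$, and $\beta(0)=1$. Then $\partial_wg(z')=1$, while $g(z')$, $g(y)$ and $\nabla g(y)$ vanish. The squared Cameron–Martin norm of $g$ is at most $C\|g\|_{H^{\nu+d/2}}^2\lesssim r^{2-2\nu}$. By Cauchy–Schwarz, every linear predictor of $\partial_wv_1(z')$ from these data has error variance at least $cr^{2\nu-2}$.

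The conditional density of $\nabla v_1(z')$ is thus $O(r^{-d(\nu-1)})$. With $h=r/t$ we obtain

$$P\lesssim t^{(2d+1)\eta}\,t^{-1-\alpha}\,r^{-d\nu}.\tag{4.6}$$

Use (4.5) if $r\le t^{-\alpha/(2d\nu)}$ and (4.6) otherwise. For small $\eta$, both give (4.4). ∎

*Proof of Proposition 4.1 for $\nu<\infty$.* By Lemma 4.6, $a_h\to D\psi(X)e$ in probability.

If $\nu>1$, then $D\psi=A$ by (4.2). Lemma 4.5 and convexity of $D$ show that $b=\tilde b$ and that $\psi$ has a $1$-Lipschitz version.

If $\nu\le1$, apply Lemma 4.4, with $m=0$, to the identity

$$\tilde v_1(X+he)-\tilde v_1(X)=v_1(Y+ha_h)-v_1(Y),$$

which holds with probability tending to one. This gives $|D\psi(X)e|=\kappa:=(\tilde b/b)^{1/(2\nu)}$ for a dense set of directions, so $\psi$ has a $\kappa$-Lipschitz version. Its image has measure one, so $\kappa\ge1$. Exchanging the two fields gives $\kappa\le1$. Again $b=\tilde b$ and $\psi$ is $1$-Lipschitz.

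In both cases $\psi$ is continuous and measure-preserving, hence onto. A surjective $1$-Lipschitz self-map of a compact metric space is an isometry [16, Section 1.6]. By continuity, $\tilde V=V\circ\psi$ everywhere on $D$. ∎

### 4.3 The Squared Exponential Kernel

Here there are no rough increments to compare. We use instead that the fields extend to entire functions on $\mathbb C^d$. The next lemma is proved in Appendix A.

**Lemma 4.7.** *Let $V$ consist of $N\ge d+1$ independent squared exponential fields with lengthscale $\lambda$. Almost surely there is $C<\infty$ such that, for all $z\in\mathbb C^d$,*

$$|V(z)|+\|DV(z)\|\le C(2+|z|)^Ce^{C|\operatorname{Im}z|^2},\tag{4.7}$$

$$|\operatorname{Im}z|^2\le C\log(2+|z|)+C\log(1+|V(z)|).\tag{4.8}$$

*Moreover, for each fixed real $x$ and real unit vector $e$, almost surely $DV$ has rank $d$ at every point of $x+\mathbb Ce$, and $j^{-2}\log|v_1(x+ije)|\to\lambda^{-2}$ as $j\to\infty$ through the integers.*

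*Proof of Proposition 4.1 for $\nu=\infty$.* Some $E_i$ in Lemma 4.3 has positive measure. By analyticity, there is a ball $O$ on which $\chi=\chi_i$ satisfies $\tilde V=V\circ\chi$ and $\det D\chi\equiv\pm1$. We show that $\chi$ is affine.

By Fubini's theorem, for almost every $x\in O$ and unit vector $e$, $D\tilde V$ has rank $d$ on $x+\mathbb Ce$. Fix such a pair. Let $w(t)$ be the power series of $\chi(x+te)$, with radius of convergence $R$. For each set $I$ of $d$ coordinates, put $\Delta_I(t)=\det D\tilde V_I(x+te)$. The chain rule and $\det D\chi=\pm1$ give

$$V(w(t))=\tilde V(x+te),\qquad\Delta_I(t)\,\dot w(t)=\pm\operatorname{adj}\!\big(DV_I(w(t))\big)\,D\tilde V_I(x+te)\,e.\tag{4.9}$$

These identities persist for complex $|t|<R$. Write $\|\cdot\|_{p,\rho}$ for the $L^p$ mean on $|t|=\rho$. The theorem of M. Riesz [17, Chapter 4] gives

$$\|w\|_{p,\rho}\le C_p\big(|w(0)|+\|\operatorname{Im}w\|_{p,\rho}\big),\qquad1<p<\infty,\ \rho<R.\tag{4.10}$$

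Suppose that $R<\infty$. Then $V(w(t))$ is bounded, so (4.8) gives $|\operatorname{Im}w|^2\le C\log(2+|w|)$. The last term in (4.10) can therefore be absorbed, and $\sup_{\rho<R}\|w\|_{p,\rho}<\infty$ for every $p$.

On the closed disc, $\max_I|\Delta_I|$ is bounded below. By (4.7) and (4.9), $|\dot w|\le C(2+|w|)^C$. Hence $\dot w$ has bounded $L^2$ means, and the series for $w$ converges absolutely on the closed disc.

At a boundary point $t_0$, choose $I$ with $\Delta_I(t_0)\ne0$. Then (4.9) is a differential equation with holomorphic right side near $(t_0,w(t_0))$, so $w$ continues across $t_0$. As $t_0$ is arbitrary, this contradicts the definition of $R$.

Thus $w$ is entire. Now (4.7) for $\tilde V$ and (4.8) for $V$ give $|\operatorname{Im}w(t)|^2\le C|t|^2+C\log(2+|w(t)|)$. By (4.10), $\|w\|_{2,\rho}\le C(1+\rho)$, so $w$ is affine. Therefore $\partial_e^2\chi(x)=0$ for almost every $(x,e)$, and $\chi$ is affine.

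By analyticity, $\tilde V=V\circ\chi$ on $\mathbb R^d$. For almost every $x\in D$, the point $\psi(x)$ is simple and $V(\psi(x))=V(\chi(x))$, so $\psi(x)=\chi(x)$. Hence $\chi$ is an affine bijection of the cube, and so is one of its finitely many isometries. The last assertion of Lemma 4.7, applied to $\tilde V$ along $ije_1$ and to $V$ along the images of this sequence under those isometries, gives $b=\tilde b$. ∎

### 4.4 Proof of Theorem 2.4

We first recover distances under any prior. We then remove the prior by a minimax argument, a device that goes back to Kraft and Le Cam [12].

*Step 1: a fixed prior.* Let $\pi$ be a probability measure on $\Theta_K$. Draw $\theta\sim\pi$, then $V\sim P_\theta$, and independent uniform points $X_1,X_2\in D$. Put

$$\zeta=(\mu_V,V(X_1),V(X_2)),\qquad S=|X_1-X_2|.$$

Let $(\tilde\theta,\tilde V)$ be a conditionally independent copy of $(\theta,V)$ given $\mu_V$, with both pairs independent of $(X_1,X_2)$. By Proposition 4.1, $V(X_1)$ and $V(X_2)$ have unique preimages in $D$ under $\tilde V$, and these lie at distance $S$.

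So $S$ is a function of $(\tilde V,\zeta)$, while $\tilde V$ is conditionally independent of $S$ given $\zeta$. It follows that $S$ is almost surely a Borel function of $\zeta$. Likewise, $b=\tilde b$ is a function of $\mu_V$.

*Step 2: removing the prior.* For $\nu<\infty$, give $\Theta_K$ the weak-$*$ topology of $f(1+|\omega|)^{2\nu+d}\in L^\infty$, together with the usual topology for $b$. In all cases $\Theta_K$ is compact and metrizable. The law of $V|_D$ is weakly continuous in $\theta$, because covariances converge pointwise and (4.1) gives tightness.

Let $\mathcal G$ be the set of continuous functions of $\zeta$ with values in $[0,\sqrt d]$, where measures carry the weak topology. The risk $\mathcal R(\theta,G)=\mathbb E_\theta|G(\zeta)-S|$ is continuous in $\theta$. It is convex in $G$ and continuous for the uniform norm. The priors form a compact convex set, so Sion's theorem [15] gives

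$$\inf_{G\in\mathcal G}\ \max_{\theta\in\Theta_K}\mathcal R(\theta,G)=\max_\pi\ \inf_{G\in\mathcal G}\int\mathcal R(\theta,G)\,\pi(d\theta)=0.$$

The last equality follows from Step 1 and the density of continuous functions in $L^1$.

Choose $G_K$ with risk at most $2^{-K}$ on $\Theta_K$, and put $G=\limsup_KG_K$. Every parameter lies in $\Theta_K$ for all large $K$, so $G(\zeta)=S$ almost surely under every $P_\theta$. The same argument applied to $b/(1+b)$ recovers $b$ from $\mu$. This proves (2.2).

*Step 3: the estimators.* If $k_1$ is known, then $\Lambda$ determines $\lambda$, and the kernel $k_1(G/\lambda)$ proves (A).

For (B), put $T=\frac12\wedge\Lambda\,(N/\Lambda^d)^{q/(2d)}$. Since $\Lambda\asymp\lambda$ and $N\le\lambda^{-d}$, we have $(T/\lambda)^d\asymp(N/\lambda^d)^{q/2}$. Let $\bar k(r)$ be the conditional mean of $z\cdot z'/N$ given $G(\mu,z,z')=r$ under $\mu\otimes\mu$, defined as a limit of averages over dyadic intervals. We use the location-free kernel $\bar k(G)\mathbf 1\{G\le T\}$.

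By (2.2), $\bar k(r)$ is a deterministic weighted average, over lags $|h|=r$, of the unbiased estimators

$$\frac1{|D_h|}\int_{D_h}\widehat k(x,x+h)\,dx,\qquad D_h=D\cap(D-h).$$

For $|h|\le1/2$, Isserlis' formula and Cauchy–Schwarz bound their variances by $2^{d+1}N^{-1}\lambda^d\int k_1(|x|)^2dx$.

Monotonicity and $q$-integrability give $k_1(t)\lesssim t^{-d/q}$. Hence $\int_{|x|>t}k_1\le k_1(t)^{1-q}\int k_1^q\lesssim t^{-d(1-q)/q}$. Young's inequality now yields

$$\mathbb E\|\widehat{\mathcal C}-\mathcal C\|\lesssim T^d\sqrt{\lambda^d/N}+\lambda^d(T/\lambda)^{-d(1-q)/q}\lesssim\lambda^d(\lambda^d/N)^{(1-q)/2}.$$

Divide by $\|\mathcal C\|\asymp\lambda^d$. ∎

## 5 Finite Precision

*Proof of Theorem 2.7.* (A) Let $\Pi$ be the projection onto the functions of $U^\delta$. Take $M=\lfloor1/(L\lambda)\rfloor^d$ disjoint cubes $Q_j$ of side $L\lambda$.

For $B\ge1$, let $E=\{x\in D:|U^\delta(x)|\le B\sqrt N\}$. Then $\mathbb E|D\setminus E|\lesssim B^{-2}$, and by a volume count $U^\delta$ takes at most $(CB/\delta)^N$ values on $E$. Multiplication by $\mathbf 1_E$ commutes with $\Pi$, and their product is a projection of at most that rank. Therefore

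$$\min_j\|\Pi g_{Q_j}\|^2\le\frac{(CB/\delta)^N}{M}+\frac{|D\setminus E|}{M(L\lambda)^d}.$$

The first term tends to zero by hypothesis, and $B$ is arbitrary. So the minimum tends to zero in probability, and (3.1) applies.

(B) Put $|z|_N=|z|/\sqrt N$, $\beta=(\nu\wedge1)/2$ and $\gamma=\delta^{\beta/4}$.

*The estimator.* Form a graph on the atoms of the occupation measure of $U^\delta$, joining $z$ and $z'$ when $|z-z'|_N\le\delta$. The *tube* of a path is the set of atoms within $|\cdot|_N$-distance $2\gamma$ of one of its vertices. Let $\widehat G(z,z')$ be the least mass of the tube of a path from $z$ to $z'$. The estimator has kernel $k_1(\widehat G(U^\delta(x),U^\delta(x'))/\lambda)$.

*A good event.* We claim that, with probability $1-O(\lambda\delta)$, for all $x,x'\in[0,1]$:

(a) $|x-x'|\le\sqrt{2\delta}\,\lambda$ implies $|U(x)-U(x')|_N\le\gamma$;

(b) for $t\in\{2\delta,3\gamma\}$, $|U(x)-U(x')|_N\le t$ implies $|x-x'|\le\sqrt t\,\lambda$.

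Let $\Gamma$ be the supremum of $|U(x)-U(x')|_N/(|x-x'|/\lambda)^\beta$ over $0<|x-x'|\le\lambda$. On each interval of length $2\lambda$, this seminorm has mean $O(1)$ and Gaussian concentration with variance $O(1/N)$. So for small $\delta$,

$$\mathbb P[\Gamma>1/(2\gamma)]\lesssim\lambda^{-1}e^{-cN/\gamma^2}.$$

When $\Gamma\le1/(2\gamma)$, (a) holds. In that case, a failure of (b) gives two points of a grid of mesh $\lambda\delta^{2/\beta}$, at distance at least $\sqrt t\,\lambda/2$, whose increment has $|\cdot|_N$-norm at most $2t$. By (4.1) and monotonicity, the coordinates of that increment have standard deviation at least $c\sqrt t$. A union bound gives probability at most

$$C\lambda^{-2}\delta^{-4/\beta}(C\sqrt\gamma)^N.$$

For small $\delta_0$ and large $C_0$, both displayed bounds are $O(\lambda\delta)$.

*Accuracy on the good event.* Let $x<x'$ be density points of their level sets of $U^\delta$.

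By (b), any path from $U^\delta(x)$ to $U^\delta(x')$ lifts to a sequence of points from $x$ to $x'$ with steps at most $\sqrt{2\delta}\,\lambda$. By (a), its tube contains the rounded value of almost every point of $[x,x']$. Thus $\widehat G\ge|x-x'|$.

Conversely, the values taken on positive-measure subsets of $[x,x']$ form a connected subgraph. Indeed, the closed supports of their finitely many level sets cover $[x,x']$, and two supports that meet belong to adjacent values, by continuity of $U$. Take a path in this subgraph. By (b), every point whose rounded value lies in its tube is within $\sqrt{3\gamma}\,\lambda$ of $[x,x']$. Hence

$$|x-x'|\le\widehat G\le|x-x'|+2\sqrt{3\gamma}\,\lambda.$$

Since $k_1$ decreases, Young's inequality gives

$$\|\widehat{\mathcal C}-\mathcal C\|\le2\lambda\int_0^\infty\big(k_1(r)-k_1(r+2\sqrt{3\gamma})\big)\,dr\le4\sqrt{3\gamma}\,\lambda.$$

Off the good event, the relative error is $O(1/\lambda)$. Therefore $\mathbb E\operatorname{err}(\widehat{\mathcal C})\lesssim\sqrt\gamma+\delta\lesssim\delta^{(\nu\wedge1)/16}$. ∎

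## 6 Conclusions, Discussion, and Future Directions

The sample size $\log(\lambda^{-d})$ in [1] cannot be lowered for thresholding, nor for any location-free estimator at fixed precision. With exact data, it can be lowered to exactly $d+1$ for squared exponential kernels and for Matérn-type kernels with $\nu>1$.

Three questions remain open. First, for $\nu\le1$ our bounds leave a gap between $d/\nu$ and $(d+1)/\nu$. Second, the function $G$ comes from an existence argument, and for $d\ge2$ we have neither an algorithm nor a bound on the precision it requires. Third, Subsection 4.3 uses the growth of the squared exponential field in the complex domain, so the proof does not cover other infinitely smooth kernels.

## Appendix A: Proof of Lemma 4.7

By scaling, take $\lambda=1$. Each coordinate of $V$ has the entire extension

$$v(z)=e^{-z\cdot z/2}\sum_{\alpha\in\mathbb Z_{\ge0}^d}\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},$$

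with independent standard real Gaussians $\xi_\alpha$. Thus $\mathbb Ev(z)^2=1$ and $\mathbb E|v(z)|^2=e^{2|\operatorname{Im}z|^2}$. The real and imaginary parts of $v(z)$ are therefore independent, with variances $(e^{2|\operatorname{Im}z|^2}\pm1)/2$. The limit of $j^{-2}\log|v_1(x+ije)|$ follows from the Borel–Cantelli lemma.

*Proof of (4.7).* Tile $\mathbb C^d$ by unit cubes $Q$ with centers $z_Q$. Put $s=|\operatorname{Im}z_Q|^2$ and $M_Q=\sup_Q(|V|+\|DV\|)$. Cauchy's estimates give $\mathbb EM_Q\lesssim e^{s+C\sqrt s}$. By Markov's inequality, the probabilities of the events $M_Q>(2+|z_Q|)^{2d+1}e^{2s}$ are summable. Borel–Cantelli gives (4.7).

*Proof of (4.8).* Let $\varepsilon=1/(4d)$ and let $s$ be large. The event $M_Q>e^{(1+\varepsilon)s}$ has probability $O(e^{-\varepsilon s/2})$. Outside it, $\inf_Q|V|\le e^{s/2}$ forces $|V|\le2e^{s/2}$ at a point of a net of mesh $e^{-(1/2+\varepsilon)s}$. This net has $O(e^{(d+1/2)s})$ points, and each contributes probability $O(e^{-Ns+C\sqrt s})$. Since $N\ge d+1$,

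$$\mathbb P\big[\inf\nolimits_Q|V|\le e^{s/2}\big]\lesssim e^{-s/(8d)}.$$

This is summable over the cubes with $s\ge8d(2d+1)\log(2+|z_Q|)$. So $|V|>e^{s/2}$ on all but finitely many of those cubes, which gives (4.8).

*Proof of the rank claim.* For fixed $z\in\mathbb C^d$ and nonzero $\zeta\in\mathbb C^d$, the centered Gaussian variable $\zeta\cdot\nabla v(z)$ has second absolute moment

$$\int|\zeta\cdot\omega|^2e^{-2\omega\cdot\operatorname{Im}z}f(\omega)\,d\omega>0,$$

where $f$ is the standard Gaussian density. Hence $\nabla v(z)$ almost surely avoids any fixed proper complex subspace.

We show by induction on $j\le d$ that, along $x+\mathbb Ce$, the first $j$ gradients have rank $j$ outside a countable set and rank at least $j-1$ everywhere. This is trivial for $j=0$. Given the first $j$ fields, with $j<d$, the next gradient almost surely raises the rank at each of the countably many exceptional points. It also raises the rank at one chosen nonexceptional point, and hence outside a countable set by analyticity. This completes the induction.

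Finally, the $(d+1)$-st gradient almost surely raises the rank to $d$ at every remaining exceptional point. ∎
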